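# Self-oscillations in discrete-time relay feedback systems are undecidable, even for stable plants with decreasing impulse response

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an ideal relay in negative feedback with a stable discrete-time linear system and ask whether its self-oscillations can be predicted from the transfer function. We prove that no algorithm decides whether the loop has a self-oscillation, whether a given unimodal self-oscillation is the only one, or whether it attracts almost every initial state. This holds for plants with rational coefficients, order below a fixed (very large) bound, a delay of two samples, and an impulse response that decreases strictly after the delay. In this class the period has no computable bound. The class also contains loops without any self-oscillation, whose relay output is not eventually periodic for almost every initial state. The proof makes the loop simulate a counter machine whose data are stored in the time between pulses.

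## I. Introduction

Relay feedback is used to generate oscillations, most prominently in the automatic tuning of PID controllers. Its theory is organized around three questions: whether the loop has a self-oscillation, whether that oscillation is unique, and whether trajectories converge to it [4], [5]. In continuous time, there are exact tests for the existence and local stability of a cycle with a prescribed switching pattern [5], [6]. Global convergence is known under sufficient conditions [7]–[9].

For discrete time, Tong, Grussler and Chong [1] singled out the stable plants whose impulse response decreases strictly after a delay. Using total positivity, they obtained an explicit bound on the period of unimodal self-oscillations, under a mild condition on their zeros. The search for those oscillations thereby becomes a finite computation. They extended the analysis to dead zones in [2]. Both papers leave open the oscillations with several peaks per period, and [3] sets the goal of a necessary and sufficient condition for the existence of periodic solutions.

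There is good reason to expect such a condition. With a stable plant, the closed loop is a piecewise contraction whose branches share one linear part. Piecewise contractions are generically asymptotically periodic in many settings [10]–[12], and reachability is decidable for injective piecewise affine maps with two intervals [13].

Negative results are known for general piecewise affine and saturated systems [14]–[16]. For two linear pieces, stability is NP-hard [17] and termination of integer loops is undecidable [18]. The undecidability proofs keep their data in the size or the digits of a state variable, using branches that do not contract. A single threshold element with finite memory can simulate finite threshold networks [19], but it has finitely many states.

In this paper, we show that all three questions are undecidable within the class of [1], with delay two and bounded order. Convergence is understood for almost every initial state. In particular, no necessary and sufficient condition for existence can be checked by an algorithm, and the period bound of [1] has no computable counterpart without unimodality. To our knowledge, these are the first undecidability results for a stable plant with a single relay.

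A stable plant forgets its past exponentially, but comparing two decay rates lets it multiply the length of a time interval by a rational number. This suffices to iterate Conway's maps [20]. Clocks of different rates were used for undecidability in hybrid automata [21], and pulse timing for computation in spiking networks [22]. The main work here is to obtain the clocks and the control logic from one decreasing impulse response, and to account for all initial states.

Section II collects preliminaries and Section III states the problem. Section IV describes the construction, Section V gives the main results, and Section VI concludes. The proofs are in the appendix.

## II. Preliminaries

### A. Notations

For integers $k\le l$, let $(k:l)=\{k,\dots,l\}$. As in [1], the ideal relay is the function $\operatorname{sign}$, with $\operatorname{sign}(0)=0$. A periodic sequence is *unimodal* if it has a single peak per period. The *square wave* is the sequence $\dots,1,1,-1,-1,\dots$ of period four, or any shift of it.

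### B. Linear time-invariant systems

A plant is a proper rational transfer function $G(z)=\sum_{t\ge0}g(t)z^{-t}$. If $g(0)=0$, then $(A,B,C)$ denotes a minimal realization, chosen rational when $G$ has rational coefficients. "Almost every" refers to Lebesgue measure on its state space.

### C. Conway maps

A *Conway map* with modulus $m\ge2$ is a partial map $F$ on $\mathbb Z_{>0}$ of the following form. Some residues modulo $m$, including $0$, are *stopping*, and $F$ is undefined on them. For every other residue $c$ there is a rational $r_c>0$ with
$$F(D)=r_cD\in\mathbb Z_{>0}\quad\text{for all } D\equiv c \pmod m .$$
An orbit *stops* if it reaches a stopping residue.

By Minsky's theorem [23], there is a two-counter machine $U$ for which
$$\mathcal H=\{n\ge 0: U\text{ halts when started with counters }(n,0)\}$$
is $\Sigma_1$-complete. That is, $\mathcal H$ is semi-decidable and the halting problem reduces to it. The next lemma uses Conway's encoding [20] and a standard restarting argument; compare [24].

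**Lemma 1.** There are a modulus $m$ and Conway maps $F_n$ with that modulus, computable from $n$, such that:

1. No orbit of $F_n$ repeats a value.
2. If $n\in\mathcal H$, every orbit stops.
3. If $n\notin\mathcal H$, the orbit of $1$ does not stop.

## III. Problem Statement

The relay feedback system is
$$u=-g*x,\qquad x=\operatorname{sign}(u).\tag{1}$$
If $g(0)=0$, its *trajectories* are the solutions of
$$\xi(t+1)=A\xi(t)+Bx(t),\qquad u(t)=-C\xi(t),\qquad x(t)=\operatorname{sign}(u(t))$$
for $t\ge0$, with arbitrary initial state $\xi(0)$. We work under the standing assumption of [1].

**Assumption 1.** $G(z)=z^{-P_d}G_0(z)$ for an integer $P_d\ge0$, where $g_0\in\ell_1$ and $g_0(0)>g_0(1)>g_0(2)>\dots>0$.

**Definition 1 (Self-oscillation).** A self-oscillation is a nonconstant periodic solution $u$ of (1) on $\mathbb Z$. Self-oscillations that differ by a time shift or a sign are identified. A self-oscillation *attracts* an initial state if the resulting $u$, minus one of these copies, tends to zero.

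Every self-oscillation is a trajectory. If it has no zero sample, it is locally attracting, because $A$ is stable and a small change of $\xi(0)$ leaves $x$ unchanged.

Given a plant with rational coefficients that satisfies Assumption 1, we ask whether existence, uniqueness and attraction of almost every initial state can be decided.

## IV. Computation via Pulse Trains

Fix a Conway map $F$ and a pair of switches
$$(\beta,\theta)\in\{(1,1),(1,0),(0,0)\}.$$
The switch $\beta$ restarts the computation when it stops. The switch $\theta$ starts a computation whenever the loop has been idle for too long.

We also use a decay rate $\lambda=10^{-\Lambda}$, where $\Lambda$ is a positive multiple of all numerators of the $r_c$, fixed below. Then $\lambda^{2/r_c}$ is rational and at most $1/100$. Put $\nu_c=\lambda^{2+2/r_c}$.

### A. An automaton with fading memory

The state set $\mathcal Q$ consists of:

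- start states $s_0,\dots,s_4$;
- a state $\mu_c$ for each $c\in(0:m-1)$;
- *waiting states* $(c,k)$, with $c$ non-stopping and $k\in(0:4m-1)$ counted modulo $4m$.

The partial transition map $\delta:\mathcal Q\times\{+,-\}\to\mathcal Q$ is given by the following table.

| State | Outcome | Next state |
|---|---|---|
| $s_i$, $i<4$ | $-$ | $s_{i+1}$ |
| $s_4$ | $-$ | $\mu_1$ |
| $\mu_c$, $c$ non-stopping | $+$ | $(c,1)$ |
| $\mu_c$, $c$ stopping (only if $\beta=1$) | $-$ | $s_0$ |
| $(c,k)$, $4\nmid k$ | $-$ | $(c,k+1)$ |
| $(c,k)$, $4\mid k$ | $+$ | $(c,k+1)$ |
| $(c,k)$, $4\mid k$ | $-$ | $\mu_{k/4}$ |

Each state $q$ can be entered under only one outcome $o(q)$. It is $+$ for the states $(c,k)$ with $k\equiv1\pmod4$, and $-$ for all others.

The states $s_0$ and $\mu_c$ are called *marks*. Each state has a kernel on $\mathbb Z_{\ge0}$:
$$h_q(j)=\begin{cases}0,& q\text{ is not a mark},\\ \lambda(-\nu_c)^{j/2},& q=\mu_c,\ c\text{ non-stopping},\ j\text{ even},\\ -3\lambda^j,&\text{otherwise.}\end{cases}$$
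Note that $|h_q(j)|\le3\lambda^j$.

**Definition 2 (Run).** A run is a sequence $q_0,q_1,\dots$, with arbitrary $q_0$, such that
$$q_{i+1}=\delta\big(q_i,\operatorname{sign}(\Gamma_i+\eta_i)\big),\qquad \Gamma_i=\sum_{j=0}^ih_{q_{i-j}}(j),$$
for some errors $|\eta_i|\le\lambda^i/10$. It ends, or *fails*, exactly when the sign is zero or the transition is undefined. It *holds* $D$ at step $i$ if $q_i$ is one of the $\mu_c$ and the preceding mark occurred at step $i-4D-1$. An infinite run *stalls* if it eventually stays in the waiting states.

**Lemma 2.** Every run has the following properties.

1. If it is in $s_0$, it holds $1$ five steps later.
2. If it holds a non-stopping $D$, its next mark comes $4F(D)+1$ steps later, and there it holds $F(D)$.
3. If it holds a stopping $D$, it moves to $s_0$ when $\beta=1$ and fails when $\beta=0$.
4. If it is infinite and never holds a value, it stalls.

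During the steps in items 1–3, $|\Gamma_i+\eta_i|$ has a positive lower bound that depends only on $F$, $\lambda$ and $D$.

### B. The plant

Number the states $1,\dots,|\mathcal Q|$, with $\mu_0$ last, and identify each state with its number. Set
$$J=16^{|\mathcal Q|},\quad N=400J+2,\quad T=3N,\quad a_q=4\cdot16^q,\quad \gamma_+=0,\quad\gamma_-=4 .$$
Choose $\Lambda$ so large that $\lambda\le1/(100T)$.

One step of the automaton will occupy three consecutive gaps between pulses. These gaps are described by a directed graph. Its nodes are $[q,0]$, $[q,1]$ and $[q,2,o]$, with $o\in\{+,-\}$. The second entry of a node $v$ is its *grade* $\operatorname{gr}v$. The *lengths* of the nodes are
$$\ell[q,0]=N+a_q-\gamma_{o(q)},\qquad \ell[q,1]=N-3a_q,\qquad \ell[q,2,o]=N+2a_q+\gamma_o .$$
The edges are
$$[q,0]\to[q,1]\to[q,2,o]\to[\delta(q,o),0],$$
where the last one is present only if $\delta(q,o)$ is defined.

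All lengths lie in $[388J,409J]$ and are congruent to $2$ modulo $4$. The largest is $\ell_{\max}=\ell[\mu_0,2,-]$. Put $b_v=0$ for the nodes $v=[q,2,+]$, and $b_v=\frac12$ for all other nodes.

For $x:\mathbb Z\to\{-1,0,1\}$, define
$$d_k(t)=-\sum_{i=0}^{k-1}x(t-i)\quad(k\ge1),\qquad e_k=\tfrac12(d_{k-1}+d_{k-3})\quad(k\ge4).$$
With $j(k)=\max\{0,\lfloor(k-N/2)/T\rfloor\}$, let
$$\begin{aligned}
L_1&=d_2,\\
L_2&=d_1+2d_5+3d_7,\\
L_3&=\sum_{i=0}^{80J}2^{-i}(d_1+d_{4i+3}),\\
L_4&=20d_1+\sum_v(10+\operatorname{gr}v)\,e_{\ell(v)}+\sum_{v\to v'}(10-\operatorname{gr}v'+b_{v'})\,e_{\ell(v)+\ell(v')}+50\theta\,(d_3+d_{\ell_{\max}-3}),\\
L_5&=\frac{36}{1-\lambda}d_1+4\sum_{k\ge4}\lambda^{j(k)}e_k+\sum_{q\in\mathcal Q}\sum_{j\ge0}h_q(j)\,e_{jT+2N-a_q}.
\end{aligned}$$
The first two layers force a square wave with occasional defects, and the third keeps the defects far apart. The fourth makes their gaps follow the graph. The fifth evaluates $\Gamma_i$.

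The values of $L_1,\dots,L_4$ lie in $\kappa\mathbb Z$, where $\kappa=2^{-80J}$. Since $|d_k|\le k$, we can compute a rational bound $M\ge1$ on $\sum_i|L_i|$. Put $\varepsilon=\kappa/(2M)$, and define $w$ by collecting the coefficients of the $d_k$:
$$\sum_{i=1}^5\varepsilon^{i-1}L_i=\sum_{k\ge1}w(k)\,d_k .\tag{2}$$
If $L_1,\dots,L_4$ do not all vanish, the first nonzero one determines the sign of (2), and (2) has modulus at least $\varepsilon^3\kappa/2$.

The plant is
$$G(z)=z^{-2}G_0(z),\qquad g_0(t)=\sum_{k>t}w(k).\tag{3}$$
With this choice, $-(g*x)(t+2)$ is the value of (2) at time $t$.

**Lemma 3.** The plant (3) satisfies Assumption 1 with $P_d=2$. It has rational coefficients, computable from $F$, and its order is bounded in terms of $m$ alone. Its poles of largest modulus are simple and satisfy $z^{2T}=\lambda^2$.

### C. Trajectories of the closed loop

For $\sigma=\pm1$, define the *blocks* of sign $\sigma$ by
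$$\mathsf S=(\sigma,\sigma),\qquad\mathsf L=(\sigma,\sigma,\sigma),\qquad\mathsf Z=(\sigma,\sigma,0).$$

**Lemma 4.** Consider a trajectory for the plant (3) whose relay output $x$ is not eventually zero. From some time on, $x$ consists of blocks of alternating sign, grouped into the words $\mathsf S$, $\mathsf{LLSS}$ and $\mathsf{ZSSS}$.

The starting time of such a word is called *free*. It is a *pulse* if the word is $\mathsf{LLSS}$ and a *slip* if the word is $\mathsf{ZSSS}$. Pulses and slips are the *defects*.

We say that $x$ *codes* the states $q_0,q_1,\dots$ from time $t_0$ if its successive defects from then on are pulses at
$$t_i+\gamma_{o(q_i)},\qquad t_i+N+a_{q_i},\qquad t_i+2N-2a_{q_i},\qquad\text{where } t_i=t_0+iT.\tag{4}$$
These three pulses form *frame* $i$. The next lemma is the core of the paper.

**Lemma 5.** For every trajectory of the plant (3), one of the following holds.

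1. $x$ is eventually zero.
2. $\theta=0$ and $x$ is eventually the square wave.
3. From some time on, $x$ codes an infinite run.

Moreover, one can compute a rational state $\xi_*$ such that, for all $\xi(0)$ near $\xi_*$, the output $x$ continues the code of a run that starts in $s_0$. If that run fails, item 2 holds.

Call an initial state *exceptional* if $x$ is eventually zero or eventually codes a stalling run.

**Lemma 6.** The exceptional initial states lie in a countable union of affine hyperplanes. None of them is the initial state of a self-oscillation.

## V. Main Results

Let $G_n^{\beta\theta}$ be the plant (3) built from the map $F_n$ of Lemma 1. By Lemma 3, the orders of all these plants are bounded by one integer $n_0$.

Let $\mathcal G$ be the class of plants with rational coefficients and order at most $n_0$ that satisfy Assumption 1 with $P_d=2$. Each $G_n^{\beta\theta}$ belongs to $\mathcal G$ and is computable from $n$.

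### A. Existence of self-oscillations

**Theorem 1.** Consider the loop with the plant $G_n^{11}$.

1. If $n\in\mathcal H$, it has exactly one self-oscillation. This oscillation has no zero sample and attracts almost every initial state.
2. If $n\notin\mathcal H$, it has no self-oscillation. For almost every initial state, the relay output is not eventually periodic.

Hence it is undecidable whether a plant in $\mathcal G$ has a self-oscillation.

Each fixed period can be checked in finite time, so the obstruction lies in the length of the period.

**Corollary 1.** Existence of a self-oscillation for plants in $\mathcal G$ is $\Sigma_1$-complete. No total computable function of the coefficients bounds the least period for all plants in $\mathcal G$ that have exactly one self-oscillation.

**Example 1.** Let $m=2$ and $F(D)=3D$ for odd $D$, and take $\beta=\theta=1$. The automaton has 15 states. From $s_0$, its marks are separated by $4\cdot3^k+1$ frames for $k=0,1,2,\dots$ The proof of Theorem 1, item 2, applies to this map. It gives an explicit piecewise affine contraction $\xi\mapsto A\xi-B\operatorname{sign}(C\xi)$, in a suitable norm, with rational data and no periodic orbit except the origin.

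The delay in Theorem 1 is the smallest possible. The following observation is close to [1, Thm. 2 and Cor. 1].

**Proposition 1.** Under Assumption 1, there is no self-oscillation if $P_d=0$, and there is one of period two if $P_d$ is odd.

### B. Uniqueness of a unimodal self-oscillation

Knowing a unimodal self-oscillation does not make it possible to decide whether there are others.

**Theorem 2.** The loop with the plant $G_n^{10}$ has a locally attracting unimodal self-oscillation of period four. It has a further self-oscillation if and only if $n\in\mathcal H$. Hence it is undecidable whether a given unimodal self-oscillation of a plant in $\mathcal G$ is its only self-oscillation.

### C. Attraction of almost every initial state

Convergence remains undecidable when existence, uniqueness and local attraction are all known in advance.

**Theorem 3.** The loop with the plant $G_n^{00}$ has exactly one self-oscillation. It is unimodal, has period four and is locally attracting.

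1. If $n\in\mathcal H$, it attracts almost every initial state, including $\xi_*$.
2. If $n\notin\mathcal H$, the relay output is not eventually periodic for any initial state in a neighborhood of $\xi_*$.

Hence, for plants in $\mathcal G$, it is undecidable whether this oscillation attracts almost every initial state. It is also undecidable whether it attracts a given rational initial state.

**Remark 1.** The bound $n_0$ is enormous, and the construction relies on exact cancellations among the coefficients. The theorems make no claim about generic or low-order plants. They also concern the single-valued relay of [1]. If the relay were set-valued at zero, the waiting cycles of the automaton would give periodic solutions that meet the switching surface.

## VI. Conclusion

A single relay around a stable plant with a decreasing impulse response and a delay of two samples can carry out an arbitrary computation. Existence, uniqueness and almost global attraction of self-oscillations are therefore undecidable in this class, even with a fixed bound on the order. Any complete algorithmic theory has to restrict the oscillations, as [1] does through unimodality, or restrict the plants further. The smallest order at which undecidability appears is left open, as is the corresponding question in continuous time.

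## Appendix

### A. Auxiliary Results

**Lemma 7.** Distinct nodes have distinct lengths. If $\ell(v)+\ell(v')$ equals the sum of the two lengths along an edge, then $v$ and $v'$ are the endpoints of that edge. Distinct edges have distinct sums.

*Proof.* For a node with state $q\ge1$,
$$(\ell-N)/4=\alpha\,16^q+\alpha_0,$$
where $\alpha=1,-3,2$ for the grades $0,1,2$. The digit $\alpha_0\in\{-1,0,1\}$ is determined by $q$ in grades $0$ and $1$, and it records the outcome in grade $2$. Base-16 expansions with digits in $(-6:4)$ are unique, which gives the first claim.

Now add two such numbers. If the states differ, the sum displays both states and both grades. If they agree, the digit of $16^q$ is one of $2,-6,4,-2,3,-1$. These values are distinct and nonzero, so the state and the two grades are again determined. An edge has at most one endpoint of grade $2$, and the units digit determines its outcome.

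Finally, every edge raises the grade by one modulo $3$, so the reverse of an edge is not an edge. $\square$

For a trajectory, we put $x(t)=0$ for $t<0$. Then
$$u(t+2)=\sum_{i=1}^5\varepsilon^{i-1}L_i(t)+f(t),\qquad f(t)=-CA^{t+2}\xi(0).\tag{5}$$
By Lemma 3, $f(t)=O(\rho^t)$ with $\rho=\lambda^{1/T}$. We use *late* to mean sufficiently large for the trajectory at hand. At late times, the first nonzero number among $L_1(t),\dots,L_4(t)$, if there is one, has the sign $x(t+2)$. In that case $|u(t+2)|\ge\varepsilon^3\kappa/4$.

### B. Proof of Lemma 1

Consider a program with counters $y_1,\dots,y_5$ that works in rounds:

1. Empty $y_1$ and $y_2$, and move the content of $y_4$ into $y_3$.
2. Add $n$ to $y_1$ and $1$ to $y_3$, in a single instruction.
3. Run $U$ on $(y_1,y_2)$ from its first instruction. Before each step of $U$, start a new round if $y_3=0$, and otherwise move one unit from $y_3$ to $y_4$. Stop if $U$ halts.

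Each instruction other than the stop tests which of $y_1,\dots,y_4$ vanish. According to the result, it adds an integer vector that keeps the counters nonnegative, and it jumps. It also adds $1$ to $y_5$.

From any configuration, the program stops or begins a new round after finitely many steps. Each complete round allows $U$ one more step than the previous round. Thus the program stops from every configuration if $n\in\mathcal H$. If $n\notin\mathcal H$, it never stops once a round has begun.

Number the instructions $0,\dots,I$, with $0$ the beginning of a round. The number $I$ does not depend on $n$. Read
$$D=2^{y_1}3^{y_2}5^{y_3}7^{y_4}11^{y_5}13^{\iota}D',$$
with $D'$ coprime to these six primes, as a configuration at instruction $\iota$.

Let $m=210\cdot13^{I+1}$. The residue of $D$ determines $\min\{\iota,I+1\}$ and which of $y_1,\dots,y_4$ vanish. Declare it stopping if $\iota>I$ or if $\iota$ is the stop instruction. Otherwise, one instruction multiplies $D$ by a positive rational that depends only on the residue and on $n$. This defines $F_n$. Item 1 holds because $y_5$ increases, and items 2 and 3 were shown above. $\square$

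### C. Proof of Lemma 2

By the transition table, a mark $\mu_c$ that is preceded by another mark holds some $D\ge1$, and $D\equiv c\pmod m$.

Suppose that a mark has age $j$ at step $i$, so that $j\le i$. All older marks and the error $\eta_i$ together contribute at most
$$\lambda^j\Big(\frac{3\lambda}{1-\lambda}+\frac1{10}\Big)<\frac{\lambda^j}2\tag{6}$$
in modulus to $\Gamma_i+\eta_i$. Hence the outcome is $-$ whenever the most recent mark contributes $-3\lambda^j$. This proves items 1 and 3. It also gives the outcome $-$ at all odd ages in item 2.

For item 2, let the most recent mark be $\mu_c$, holding $D$, and let its age be $2k$. The preceding mark has the odd age $j=2k+4D+1$. Since $F(D)=r_cD$, (6) gives
$$\lambda^{-j}(\Gamma_i+\eta_i)=(-1)^k\lambda^{2(k-2F(D))/r_c}-3+E,\qquad|E|<\tfrac12 .$$
For $k<2F(D)$, the first term has modulus at least $100$. The outcome is then the sign of $(-1)^k$, and the run keeps waiting. For $k=2F(D)$, the right-hand side is $-2+E<0$. The age is then $4F(D)$, so the next state is a mark holding $F(D)$. These estimates also give the asserted lower bounds.

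An infinite run that never holds a value does not visit $s_0$, by item 1. It therefore contains at most one mark, and so it eventually stays in the waiting states. $\square$

### D. Proof of Lemma 3

In $L_1,\dots,L_4$, every $d_k$ has a nonnegative coefficient. The indices $k=jT+2N-a_q$ are distinct and satisfy $j(k)=j$. Therefore the total coefficient $\omega_k$ of $e_k$ in $L_5$ satisfies
$$\lambda^{j(k)}\le \omega_k\le7\lambda^{j(k)}\qquad(k\ge4).\tag{7}$$
It follows that $w(k)$ lies between two positive multiples of $\rho^k$ for all $k\ge1$. Since $g_0(k-1)-g_0(k)=w(k)$, Assumption 1 holds.

The function $W(z)=\sum_kw(k)z^{-k}$ is a polynomial in $z^{-1}$ plus fractions with the denominators $1-\lambda^2z^{-2T}$ and $1+\nu_cz^{-2T}$. All coefficients are rational and computable, and all degrees are bounded in terms of $m$. The formula
$$G_0(z)=\frac{W(1)-W(z)}{1-z^{-1}}$$
now gives the claims on the coefficients and the order.

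The nonzero poles of $G$ are simple roots of the listed denominators. The lower bound on $w$ forces a pole of modulus $\rho$. Since $\nu_c<\lambda^2$, every pole of that modulus satisfies $z^{2T}=\lambda^2$, and all other poles are smaller. $\square$

### E. Proof of Lemma 4

All times in this proof are late. The layer $L_1$ gives
$$x(t+2)=-\operatorname{sign}\big(x(t)+x(t-1)\big)\quad\text{whenever }x(t)+x(t-1)\ne0.\tag{8}$$
Say that a block of sign $\sigma$ starts at $t$ if $x(t)=x(t+1)=\sigma\ne x(t-1)$.

*Some block starts.* We first show that $x(t-1)=-\sigma$ and $x(t)=\sigma\neq0$ imply $x(t+1)=\sigma$. If $x(t-2)\ne\sigma$, this follows from (8). If $x(t-2)=\sigma$, then
$$\sigma\big(u(t+1)-u(t)\big)=\sum_{k\ge1}w(k)\big(1+\sigma x(t-1-k)\big)+o(1)\ge2w(1)+o(1)>0,$$
and the conclusion is the same.

Now take any late $t$ with $x(t)=\sigma\ne0$. If $x(t-1)$ or $x(t+1)$ equals $-\sigma$, a block starts at $t$ or $t+1$. Otherwise, (8) shows that one starts at $t+2$.

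*Blocks follow each other.* Let a block of sign $\sigma$ start at $t$. By (8), $x(t+3)=-\sigma$. If $x(t+2)=-\sigma$, the block is $\mathsf S$ and the next one starts at $t+2$. Otherwise the block is $\mathsf L$ or $\mathsf Z$. Then (8) gives $x(t+4)=-\sigma$, and the next block starts at $t+3$.

*The order of the blocks.* By (8), $\mathsf Z$ is always followed by $\mathsf S$. At every other block start $t$, we have $L_1(t)=0$. The table lists all possible endings of the preceding block sequence.

| Preceding blocks | $\sigma\cdot(x(t-1),\dots,x(t-6))$ | $\sigma L_2(t)$ | New block |
|---|---|---|---|
| $\mathsf{SL}$ | $(-,-,-,+,+,-\text{ or }0)$ | $4$ or $1$ | $\mathsf L$ |
| $\mathsf{LL}$ | $(-,-,-,+,+,+)$ | $-2$ | $\mathsf S$ |
| $\mathsf{LS}$ | $(-,-,+,+,+,-)$ | $-6$ | $\mathsf S$ |
| $\mathsf{ZS}$ | $(-,-,0,+,+,-)$ | $-1$ | $\mathsf S$ |
| $\mathsf{ZSS}$ | $(-,-,+,+,0,-)$ | $-3$ | $\mathsf S$ |
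| $\mathsf{SSS}$ or $\mathsf{LSS}$ | $(-,-,+,+,-,-)$ | $0$ | undecided |

The last row is reached after finitely many blocks. Between two consecutive visits to it, the blocks form one of the words $\mathsf S$, $\mathsf{LLSS}$, $\mathsf{ZSSS}$. $\square$

Thus $L_1=L_2=0$ exactly at the free times. A free time $t$ is a pulse if $x(t)u(t+2)>0$, and a slip if $u(t+2)=0$.

### F. Proof of Lemma 5

Assume that $x$ is not eventually zero. Steps 1–5 concern late times.

**Step 1: partial sums.** Let $X(t)-X(t-1)=x(t)$, so that $d_k(t)=X(t-k)-X(t)$. From a free time $\tau$ with $x(\tau)=\sigma$ to the next free time, $\sigma(X-X(\tau))$ takes the values
$$\begin{aligned}\mathsf S&:\ 0,1,0,\\ \mathsf{LLSS}&:\ 0,1,2,1,0,-1,0,1,0,-1,0,\\ \mathsf{ZSSS}&:\ 0,1,1,0,-1,0,1,0,-1,0.\end{aligned}$$
We may therefore normalize $X$ to vanish at all late free times. Then $|X|\le2$ at late times.

Around a defect $\tau$ of sign $\sigma$,
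$$\sigma X(\tau+j)=\begin{cases}\sin(\pi j/2),&j\le1,\\-\sin(\pi j/2),&j\ge3\text{ for a pulse},\\-\cos(\pi j/2),&j\ge2\text{ for a slip}.\end{cases}$$
This holds from three samples after the preceding defect until one sample after the following one. Put $p(t)=\frac12(X(t+1)+X(t+3))$. We read off three facts.

**(P1)** The sequence $p$ equals $\sigma$ at $\tau-1,\tau,\tau+1$ for a pulse $\tau$, equals $\sigma/2$ at $\tau-1,\tau$ for a slip $\tau$, and vanishes elsewhere. At a free time $t$, we have $e_k(t)=p(t-k)$, $d_1(t)=-x(t)$ and $d_3(t)=x(t)$.

**(P2)** After a pulse $\tau$, the free times up to and including the next defect are $\tau+k$ with $k=10,12,\dots$ Moreover, $x(\tau+k)=x(\tau)$ exactly when $k\equiv2\pmod4$.

**(P3)** Let $t$ be free, let the last defect be at $t-k$, and let $l\equiv3\pmod4$. If $l\le k-2$, then $x(t)d_l(t)=1$. If $l>k-2$ and $t-l$ is at least three samples after the second-last defect, then $x(t)d_l(t)$ is $-1$ when the last defect is a pulse and $0$ when it is a slip.

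If there are finitely many defects, $x$ is eventually the square wave. At late free times we then have $L_3=0$ and $xL_4=-20+100\theta$, which forces $\theta=0$. This is item 2. In Steps 2–5, assume that there are infinitely many defects.

**Step 2: defects are far apart.** Let $t$ be free, with the last defect at $t-k$. Then
$$x(t)L_3(t)=\sum_{i=0}^{80J}2^{-i}\big(x(t)d_{4i+3}(t)-1\big).$$
If $k\ge320J+5$, every term vanishes by (P3).

Otherwise, let $i_0$ be the first index with $4i_0+3>k-2$. Then $4i_0+3\le k+2$. Defects are at least nine samples apart, so (P3) applies, and this term is at most $-2^{-i_0}$. Earlier terms vanish. Each later term is at most $2^{-i}$, because $|X|\le2$. The finite sum is therefore negative, and $t$ is not a defect.

Consequently, late defects are at least $320J+5$ apart.

**Step 3: the gaps follow the graph.** Let $t$ be free with $k\ge320J+5$, so that $L_1=L_2=L_3=0$. Write $x(t)L_4(t)=\Phi+\Psi$, where $\Psi$ comes from the term containing $\theta$. By (P2) and (P3),
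$$\begin{aligned}&\Psi=0&&\text{after a pulse, if }k<\ell_{\max},\\&\Psi=100\theta&&\text{after a pulse, if }k\ge\ell_{\max},\\&\Psi\ge50\theta&&\text{after a slip.}\end{aligned}\tag{9}$$

The node terms in $\Phi$ sample $p$ at lags in $[388J,409J]$. By Step 2, they can see only the last defect. The edge terms sample lags in $[776J,818J]$. They see at most one defect, which is the last or the second-last.

Within each group, the lags are distinct by Lemma 7 and congruent modulo $4$. By (P1), at most one term of each group is nonzero. Hence
$$\Phi=-20+\alpha y+\alpha'y',\qquad 0\le\alpha\le12,\quad0\le\alpha'\le10.5,\quad y,y'\in\{0,\pm\tfrac12,\pm1\}.$$
In particular, $\Phi\ge-42.5$. Also, $\Phi\ge0$ requires $y=y'=1$. In that case the last two defects are pulses. Since $k$ is then even, it equals the length of a node $v'$.

Suppose now that the last two defects are pulses with gap $\ell(v)$. By (P2) and Lemma 7, $y=y'=1$ holds exactly when $k=\ell(v')$ for a neighbor $v'$ of $v$. At such a time,
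$$\Phi=\begin{cases}b_{v'},&v\to v',\\ \operatorname{gr}v'-\operatorname{gr}v+b_v,&v'\to v.\end{cases}$$
The second value is negative if $v$ has grade $1$ or $2$. This gives the following rules.

- If $v=[q,0]$, the next defect is a pulse, after the gap $\ell[q,1]$. The predecessors of $v$ do not interfere, because their lengths exceed $N>\ell[q,1]$.
- If $v=[q,1]$, then $L_4=0$ at $k=\ell[q,2,+]$. Call this a *test time*. If $x(t)u(t+2)$ is positive, there is a pulse, and if it is zero, there is a slip. If it is negative, the next defect is a pulse four samples later, after the gap $\ell[q,2,-]$.
- If $v=[q,2,o]$ and $\delta(q,o)$ is defined, the next defect is a pulse, after the gap $\ell[\delta(q,o),0]$.

It remains to describe what follows a slip or a node without a successor.

If $\theta=0$, then $\Phi$ stays negative and no further defect occurs.

If $\theta=1$, we use (9). A node without a successor is followed by a pulse after the gap $\ell_{\max}$. A slip is followed by a pulse, since $\Phi+\Psi>0$. After that pulse, $\Phi$ stays negative, so the next defect is a pulse after the gap $\ell_{\max}$. In both cases we reach the node $[\mu_0,2,-]$. Its successor is $[s_0,0]$, since $\beta=1$.

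**Step 4: the tests evaluate $\Gamma_i$.** Start at a gap of grade $0$ between two pulses. By Step 3, the pulses have the form (4) as long as edges are followed. By (P2), they all have one sign $\sigma$. The test time after frame $i$ is $t=t_{i+1}$, and $x(t)=\sigma$. By (P1),
$$\sigma L_5(t)=-36\sum_{j\ge0}\lambda^j+\sum_{k\ge4}\omega_k\,\sigma p(t-k).$$

Fix $j\le i$. The lags with $j(k)=j$ cover the times in $(t_{i-j}-N/2,\ t_{i-j}+5N/2]$. For $j=0$ they also cover some later times, at which $p$ vanishes. This window contains the three pulses of frame $i-j$ and no other defect; for frame $0$ we use Step 2. The sum of $\sigma p$ over the window is $9$. The weights $4\lambda^j$ therefore cancel the term $-36\lambda^j$ exactly.

The term with coefficient $h_q(j)$ samples $\sigma p(t_{i-j}+N+a_q)$. This value is $1$ if $q=q_{i-j}$ and $0$ otherwise. Thus the indices $j\le i$ contribute exactly $\Gamma_i$.

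For $j>i$, we use (7) and the bound $|p|\le1$, which holds after a fixed time. Before that time $p$ is bounded, because $X$ is constant on the negative integers. Including the free response in (5), we obtain $\varepsilon^{-4}\sigma u(t+2)=\Gamma_i+\eta_i$ with
$$|\eta_i|\le(7T+36)\frac{\lambda^{i+1}}{1-\lambda}+O(\rho^t)\le\big(9T+O(\rho^{t_0})\big)\lambda^{i+1}.\tag{10}$$
The implied constants depend on the trajectory, but not on $t_0$ or $i$. For late $t_0$, it follows that $|\eta_i|\le10T\lambda^{i+1}\le\lambda^i/10$ for all $i$. The coded states therefore form a run. Failure of this run corresponds to a slip or a node without a successor.

**Step 5: conclusion.** Let $\theta=0$. Every late defect has $\Phi\ge0$, so it follows a pulse after a gap that is a node length. Since there are infinitely many defects, all late defects are pulses, and their gaps follow the graph forever. By Step 4, $x$ codes an infinite run.

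Let $\theta=1$. By Step 3, the defect after a late pulse comes after a gap that is a node length, and every slip leads to $[s_0,0]$. So a late gap of grade $0$ between two pulses is reached, and $x$ codes a run from there. If that run fails, a new one starts in $s_0$. The new run is infinite by Lemma 2, since $\beta=1$.

**Step 6: the state $\xi_*$.** Prescribe $x$ on the negative integers as a concatenation of the words $\mathsf S$ and $\mathsf{LLSS}$. Let it have exactly three pulses, forming a frame for $s_0$, and let it end with the last word $\mathsf{LLSS}$. Put
$$\xi_*=\sum_{k\ge0}A^kB\,x(-1-k).$$
This vector is rational and computable, because the remote past is periodic.

With this past in place of the zero past, (5) holds for $t\ge-2$ with $f(t)=-CA^{t+2}(\xi(0)-\xi_*)$. For $\xi(0)$ near $\xi_*$, $|f(t)|$ is bounded by an arbitrarily small multiple of $\rho^t$. The prescribed past already has the block structure and the spacing used above. Hence the block rules and Steps 1–4 apply without a transient, and they give the last assertions of the lemma. $\square$

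### G. Proof of Lemma 6

For an exceptional initial state, $x$ eventually agrees with a periodic sequence $\tilde x$ on $\mathbb Z$. This is either zero or the two-sided code of a waiting cycle $(c,0),\dots,(c,4m-1)$. There are countably many eventually periodic outputs, so we may fix $x$.

Let $\tilde u=-g*\tilde x$, and let $t_*$ be a time from which $x=\tilde x$. Then
$$u(t)-\tilde u(t)=-CA^{t-t_*}\zeta\quad(t\ge t_*),\qquad\zeta=A^{t_*}\xi(0)+\zeta_0,$$
where $\zeta_0$ depends only on $x$ and $t_*$. By Lemma 3, the limit
$$\Pi=\lim_{i\to\infty}\lambda^{-2i}A^{2Ti}$$
exists. It is the spectral projection for the eigenvalues of modulus $\rho$.

We claim that $C\Pi\zeta=0$. If $\tilde x=0$, then $u$ and $\tilde u$ vanish for $t\ge t_*$, and the claim follows.

In the stalling case, all states coded by $\tilde x$ have zero kernel. The cancellation in Step 4 then applies to every $j$, so $\tilde u(t+2)=0$ at every test time $t$. Choose $t_*$ so that $t_*-2$ is the test time after a frame for $(c,0)$. Along the waiting cycle, the outcomes at $(c,0),(c,2),(c,4),\dots$ are $+,-,+,\dots$ Hence
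$$\lambda^{-2i}u(t_*+2Ti)=-\lambda^{-2i}CA^{2Ti}\zeta$$
alternates in sign. Its limit $-C\Pi\zeta$ must be zero.

Let $\psi$ be an eigenvector of $A$ for an eigenvalue of modulus $\rho$. Then $\Pi\psi=\psi$, and $C\psi\ne0$ by observability. Thus $C\Pi A^{t_*}\ne0$, and the equation $C\Pi\zeta=0$ confines $\xi(0)$ to an affine hyperplane.

Finally, an exceptional self-oscillation would satisfy $x=\tilde x$ and $u=\tilde u$. It would either vanish identically or have outcome zero at every test time. Both are impossible. $\square$

### H. Proof of Theorem 1

By Lemmas 5 and 6, almost every trajectory, and every self-oscillation, eventually codes an infinite run that does not stall. By Lemma 2, this run holds a value and from then on iterates $F_n$. It returns to $s_0$ whenever the orbit stops.

Let $n\in\mathcal H$. By Lemma 1, the run reaches $s_0$. It then repeats forever the cycle determined by the orbit of $1$. So $x$ eventually agrees with a periodic sequence $\tilde x$, which is the same for all these trajectories up to shift and sign. By stability, $u-\tilde u\to0$, where $\tilde u=-g*\tilde x$.

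At late times other than test times, one of $L_1,\dots,L_4$ is nonzero, so $|u(t+2)|\ge\varepsilon^3\kappa/4$. At test times, Lemma 2 gives a uniform positive lower bound, because the cycle holds finitely many values. Therefore $\tilde u$ has no zero sample and $\operatorname{sign}(\tilde u)=\tilde x$. Thus $\tilde u$ is a self-oscillation, and it attracts almost every initial state. Every self-oscillation converges to a copy of $\tilde u$ and, being periodic, equals that copy.

Let $n\notin\mathcal H$. After at most one return to $s_0$, the run follows an infinite orbit of $F_n$. The values in this orbit are distinct, so the distances between consecutive marks are unbounded. The run is therefore not eventually periodic. Neither is $x$, since its gaps determine the run. This excludes self-oscillations and proves item 2. $\square$

### I. Proof of Corollary 1

For a period $P$, there are $3^P$ candidate outputs $x$. Each determines the rational periodic state
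$$\xi(0)=(I-A^P)^{-1}\sum_{t=0}^{P-1}A^{P-1-t}Bx(t),$$
so the condition $x=\operatorname{sign}(u)$ can be checked exactly. Existence is thus semi-decidable, and Theorem 1 reduces $\mathcal H$ to it. A computable period bound, evaluated at $G_n^{11}$, would make the search finite and decide $\mathcal H$. $\square$

### J. Proof of Proposition 1

Let $P_d=0$ and put $w(k)=g_0(k-1)-g_0(k)>0$. After a change of sign, a self-oscillation has a positive maximum at some time $t$. Then
$$0\le u(t)-u(t-1)=-\sum_{k\ge1}w(k)\big(1-x(t-k)\big).$$
This forces $x(t-k)=1$ for all $k\ge0$, which gives $u(t)<0$, a contradiction.

If $P_d$ is odd, the input $x(t)=(-1)^t$ produces $u(t)=(-1)^t\sum_{k\ge0}(-1)^kg_0(k)$. The sum is positive, so $\operatorname{sign}(u)=x$. $\square$

### K. Proofs of Theorems 2 and 3

Let $\theta=0$ and let $x$ be the square wave on $\mathbb Z$. At the first sample of each block, $L_1=L_2=L_3=0$ and $xL_4=-20$. At the second sample, $xL_1=-2$. Hence $u=-g*x$ satisfies $\operatorname{sign}(u(t+2))=-x(t)=x(t+2)$.

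One period of $u$ has the form $(\alpha,\alpha',-\alpha,-\alpha')$ with $\alpha,\alpha'>0$. So $u$ is a unimodal, locally attracting self-oscillation. By stability, it attracts every trajectory whose output is eventually the square wave.

By Lemmas 2, 5 and 6, every other non-exceptional trajectory codes an infinite run that holds a value. This applies in particular to any other self-oscillation.

*Theorem 2 ($\beta=1$).* If $n\notin\mathcal H$, such a run is not eventually periodic, as shown in Appendix H. So there is no other self-oscillation.

If $n\in\mathcal H$, the trajectory from $\xi_*$ codes the periodic run through $s_0$. By the argument in Appendix H, it converges to a self-oscillation. That oscillation contains pulses, so it differs from the one of period four. $\square$

*Theorem 3 ($\beta=0$).* An infinite run that holds a value must now follow an infinite orbit of $F_n$. It is not eventually periodic, so there is no other self-oscillation for any $n$.

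If $n\in\mathcal H$, there is no infinite orbit. Every non-exceptional trajectory therefore ends in the square wave. The run from $\xi_*$ fails, so by Lemma 5 that trajectory also ends in the square wave.

If $n\notin\mathcal H$, every initial state near $\xi_*$ produces the run that follows the infinite orbit of $1$. Its relay output is not eventually periodic. Since the oscillation of period four has no zero sample, it attracts none of these states. $\square$
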